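\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,noline,noend]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rd}[2]{\lfloor #1\rfloor_{#2}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\gft}{GFT}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\KL}{KL}

\title{A Regret Analysis of Bilateral Trade with One Adversarial Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In repeated bilateral trade, a learner posts one price to a seller and a buyer and sees only who accepts. Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi (2021) obtained regret $O(M^{1/3}T^{2/3}\ln(MT))$ over $T$ rounds when the two sides are independent, both are i.i.d., and both have densities bounded by $M$.

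We show that regularity is needed on only one side, and we determine how much stationarity that side needs. Suppose that the sellers' distributions have densities bounded by $M$ and drift by a total of at most $V$ in Kolmogorov distance. For every fixed $M\ge24$, the minimax regret against the best fixed price is:
\begin{itemize}
\item $\Theta(T^{2/3})$ for i.i.d.\ sellers and buyers chosen by an unrestricted adaptive adversary;
\item $\Theta(T^{2/3}+T^{3/5}V^{1/5}+V)$ for the same buyers and any $0\le V\le T$;
\item $\widetilde\Theta(T^{2/3}+V)$ if the buyers obey the same restrictions as the sellers.
\end{itemize}
The first two rates contain no logarithm of $T$, and their upper bounds depend on $M$ only through a factor $(\ln M)^{1/3}$.
\end{abstract}

\tableofcontents

\section{Introduction}

A seller who values a good at $s\in[0,1]$ meets a buyer who values it at $b\in[0,1]$. In general, no truthful, individually rational, and budget balanced mechanism makes them trade whenever $s\le b$ \cite{MS}. A posted price $p$ has these three properties and yields the gain from trade
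\[
\gft(p,s,b):=(b-s)\,\I\{s\le p\le b\}.
\]
Cesa-Bianchi et al.\ \cite{C21} asked how well the best price can be learned over $T$ meetings. Under their \emph{realistic feedback}, the learner sees only whether each agent accepts. Their main algorithmic result \cite[Theorem~4.1]{C21} is a regret bound of $O(M^{1/3}T^{2/3}\ln(MT))$. It assumes that the pairs of valuations are i.i.d., that seller and buyer are independent, and that both have densities bounded by $M$. The journal version \cite{C24} removes the logarithm, under the same kind of assumptions and still with a polynomial dependence on $M$.

These assumptions look hard to weaken. The regret is linear if seller and buyer may be correlated, or if both may have atoms \cite[Theorems~4.3 and~4.4]{C21}. It is also linear for independent valuations with bounded densities if both distributions may change freely over time \cite[Theorem~2]{C23}.

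Each of these constructions involves both sides of the market. We prove that this is essential. When one side is regular, the other can be handed to an adaptive adversary at no cost in the rate. The regular side may also drift, and we find the exact cost of that drift.

\subsection{Overview of our Results}

Let the sellers' distributions have densities at most $M$ and total drift at most $V\in[0,T]$, and let an adaptive adversary choose the buyers' valuations. Section~\ref{s:model} gives the definitions. Put $L:=1+\ln M$. Our main result (Theorems~\ref{t:upper} and~\ref{t:lower}) is that the minimax regret $R_T^\star$ satisfies
\[
c\bigl(T^{2/3}+T^{3/5}V^{1/5}+V\bigr)\le R_T^\star\le C\bigl(L^{1/3}T^{2/3}+L^{1/5}T^{3/5}V^{1/5}+V\bigr).
\]
Here $c,C>0$ are universal, and the lower bound requires $M\ge24$. For fixed $M$ there are three regimes: the rate is $T^{2/3}$ up to $V=T^{1/3}$, then $T^{3/5}V^{1/5}$ up to $V=T^{3/4}$, and then $V$. In particular, sublinear regret is possible exactly when $V=o(T)$.

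The case $V=0$ already strengthens the upper bounds of \cite{C21,C24}. It drops both stationarity and the density bound for the buyers, and it replaces $M^{1/3}$ by $L^{1/3}$.

We also consider buyers who, like the sellers, have bounded densities and drift at most $V$. Then the middle term disappears. An algorithm that does not know $V$ has regret $\widetilde O(T^{2/3}+V)$, which is optimal up to logarithms (Theorems~\ref{t:upper2} and~\ref{t:lower2}). Table~\ref{tab} collects the rates.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Sellers} & \textbf{Buyers} & \textbf{Minimax regret} & \textbf{Reference}\\ \hline
i.i.d., bd & i.i.d., bd & $\Theta(T^{2/3})$ & \cite{C21,C24}\\
any drift, bd & any drift, bd & $\Theta(T)$ & \cite{C23}\\ \hline
i.i.d., bd & adaptive adversary & $\Theta(T^{2/3})$ & Thms~\ref{t:upper}, \ref{t:lower}\\
drift $V$, bd & adaptive adversary & $\Theta(T^{2/3}+T^{3/5}V^{1/5}+V)$ & Thms~\ref{t:upper}, \ref{t:lower}\\
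drift $V$, bd & drift $V$, bd & $\widetilde\Theta(T^{2/3}+V)$ & Thms~\ref{t:upper2}, \ref{t:lower2}\\ \hline
\end{tabular}
\caption{One posted price and realistic feedback. Here bd means density at most a fixed $M\ge24$.}
\label{tab}
\end{table}

\subsection{Technical Challenges}

\paragraph{Adversarial buyers.}
The expected gain from trade is a sum of two products \cite{C21}. Each has a local factor, seen by posting the price itself, and a global factor, seen by posting a uniformly random price (\emph{scouting}). The algorithm of \cite{C21} estimates the global factors once, at the start. This fails when the buyers change, and a single round cannot show both factors. We pair what we observe of each buyer with what we observe of the \emph{later} sellers in the same block of rounds. The adversary cannot react to these sellers, and geometric block lengths keep it from anticipating the end of a block. With scouting rate $\e$ and blocks of length about $n$, scouting costs $\e T$, estimation costs $L/(n\e^3)$, and pairing different rounds costs $nV$.

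\paragraph{Removing logarithms.}
Our grid has about $M/\e$ prices. To pay only for $\ln M$, we use the fact that a refusal at one price implies refusals at others, and share observations among prices that are close in the quantiles of the sampling distribution. This adapts an idea of Okoroafor et al.\ \cite{OGKG} for distribution estimation; the denominators also resemble implicit exploration \cite{KNVM}. To avoid $\ln T$, we combine a square-root potential \cite{AB} with entropies, as Zimmert and Seldin \cite{ZS} do for delayed bandits. We use one entropy per scale and occasionally round the price down. The gain from rounding cancels the variance caused by the buyers' atoms. This is a version of the chaining with a ``good expert'' of Han et al.\ \cite{HZFOW}; see also \cite{CGGG}.

\paragraph{Lower bound.}
As in \cite{KL,C23}, we hide a small bump on a flat reward. Our bump appears in neither time-averaged distribution. It comes from a correlation between the fluctuations of the two sides, which can be measured efficiently only by combining costly scouting with a search over prices. A learner who detects a lasting fluctuation could exploit it and beat every fixed price. Our buyers therefore stop fluctuating, until the end of the block, once they are probed.

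\subsection{Further Related Work}

Earlier guarantees for adversarial valuations under partial feedback relax the mechanism or the benchmark. Azar et al.\ \cite{AFF} compete with half of the optimal gain. With two prices per round, the regret against a smooth adversary is $\widetilde\Theta(T^{3/4})$ \cite{C23}. If the budget need only balance over the whole horizon, the adversarial rate is $\widetilde\Theta(T^{3/4})$ \cite{BCCF,CJLZ}; Jin \cite{Jin} studies richer feedback in that model. Lunghi et al.\ \cite{LCM} consider adversarial corruptions of a fixed distribution, also under global budget balance. We keep the single price, the feedback, and the benchmark of \cite{C21}.

Variation budgets are standard in non-stationary optimization \cite{BGZ}, where they serve to compete with a moving benchmark. Our benchmark is fixed, and drift matters because it limits what can be observed.

\section{The Bilateral Trade learning protocol}\label{s:model}

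In round $t$, a seller and a buyer arrive with hidden valuations $S_t,B_t\in[0,1]$. The learner posts $P_t\in[0,1]$ and earns $\gft(P_t,S_t,B_t)$ without seeing it. As in \cite{C21,C23}, the regret is
\[
R_T:=\sup_{p\in[0,1]}\E\sum_{t=1}^T\bigl(\gft(p,S_t,B_t)-\gft(P_t,S_t,B_t)\bigr).
\]
The minimax regret $R_T^\star$ is the infimum over randomized strategies of the supremum of $R_T$ over a class of environments. We write $C$ and $c$ for positive universal constants that may change from line to line. The density bound $M\ge1$ is taken to be an integer, which affects only these constants.

\subsection{Feedback}
The feedback is always realistic: after round $t$, the learner sees $\I\{S_t\le P_t\}$ and $\I\{P_t\le B_t\}$.

\subsection{Environment}
The \emph{history} before round $t$ consists of all earlier valuations, prices, and random draws of the learner. Given the history, $S_t$, $B_t$, and the learner's fresh random draws are independent. The seller's valuation $S_t$ has conditional distribution function $F_t$. The sequence $F_1,\dots,F_T$ is unknown and fixed in advance, each $F_t$ has a density bounded by $M$, and
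\[
V_S:=\sum_{t<T}\|F_{t+1}-F_t\|_\infty\le V.
\]
For example, $k$ arbitrary changes of distribution give $V_S\le k$. We consider two kinds of buyers.
\begin{description}
\item[Adversarial buyers (ab):] the law of $B_t$ is an arbitrary function of the history. It may be a point mass.
\item[Two-sided drift (td):] the laws of the $B_t$ are also fixed in advance and have densities bounded by $M$. The functions $G_t(p):=\P[B_t\ge p]$ satisfy $V_B:=\sum_{t<T}\|G_{t+1}-G_t\|_\infty\le V$.
\end{description}
The map $(p,s,b)\mapsto(1-p,1-b,1-s)$ preserves the gain from trade. Hence all results also hold with the two sides exchanged.

\section{Realistic-Feedback Setting with Adversarial Buyers (ab)}

Let $S$ and $B$ be independent, with $F(p)=\P[S\le p]$ and $G(p)=\P[B\ge p]$. Put $I(p):=\int_0^pF$ and $J(p):=\int_p^1G$, and define $I_t,J_t$ likewise. Writing $B-S=(B-p)+(p-S)$ gives the decomposition of \cite[Lemma~4.1]{C21}:
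\begin{equation}\label{e:dec}
\E\gft(p,S,B)=F(p)J(p)+G(p)I(p).
\end{equation}
Given the history and $B_t$, the expected gain of price $p$ in round $t$ is therefore
\[
g_t(p):=F_t(p)(B_t-p)^++I_t(p)\,\I\{p\le B_t\}.
\]

\begin{lemma}\label{l:reg}
Replacing $F_t$ and $I_t$ by $F_s$ and $I_s$ changes $g_t(p)$ by at most $\|F_s-F_t\|_\infty$. Moreover, for $p\le p'$,
\[
g_t(p)-g_t(p')\ge I_t(p)\,\I\{p\le B_t<p'\}-M(p'-p).
\]
\end{lemma}
\begin{proof}
The first claim holds because $(B_t-p)^+\le1-p$ and $|I_s(p)-I_t(p)|\le p\|F_s-F_t\|_\infty$. For the second, if $B_t<p'$, then $g_t(p')=0$ and $g_t(p)\ge I_t(p)\I\{p\le B_t\}$. If $B_t\ge p'$, the two prices earn different amounts only when $p<S_t\le p'$, which has probability at most $M(p'-p)$.
\end{proof}

\subsection{Scouting Ahead (SA)}

The algorithm has real parameters $\e\in(0,1/64]$ and $n\in[1,1/\e]$. Set
\[
D:=\lceil\log_4(1/\e)\rceil,\qquad K:=M4^D,\qquad \alpha_\ell:=2^\ell\e,\qquad \theta:=1-\e-\alpha_D,\qquad \eta:=n\e^2/3.
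\]
Then $K\e\le4M$, $\alpha_D\le2\sqrt\e\le1/4$, and $\theta\ge1/2$. The grid consists of the prices $x_i:=(i-1)/K$ for $1\le i\le K$. We identify functions on the grid with vectors. For $0\le\ell\le D$, let $\rd x\ell$ be $x$ rounded down to a multiple of $1/(M4^\ell)$. For a distribution $q$ on the grid, let $q^{(\ell)}$ be the law of $\rd X\ell$ when $X\sim q$.

The regularizer is
\[
\Psi(q):=\frac1\eta\sum_{i=1}^K\varphi(q_i)+\sum_{\ell=0}^D\frac{64}{\alpha_\ell}\sum_yq^{(\ell)}(y)\ln q^{(\ell)}(y),
\]
where $\varphi$ is the continuous convex function with $\varphi(0)=0$ and
\[
\varphi'(z)=\begin{cases}-2-\ln(\e/z),&0<z\le\e,\\-2\sqrt{\e/z},&z\ge\e,\end{cases}
\qquad\text{so that}\qquad \varphi''(z)=\frac{\min\{1,\sqrt{\e/z}\}}z.
\]

\begin{algorithm}
\textbf{input:} $M$, $\e$, $n$\;
$W\gets0\in\mathbb R^K$\;
\For{each successive block $\cB$ of rounds}{
 let $q$ maximize $\ip qW-\Psi(q)$ over distributions on the grid\;
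 $c_i\gets q_1+\dots+q_i$ for $0\le i\le K$\;
 \Repeat{the coin shows heads}{
  begin the next round $t$, and draw $\xi_t,U_t$ independently and uniformly from $(0,1]$\;
  $X_t\gets x_i$, where $c_{i-1}<U_t\le c_i$\;
  $\Lambda_t\gets|\{\ell\in\{1,\dots,D\}:\alpha_\ell<\xi_t\}|$\;
  post $P_t\gets U_t$ if $\xi_t>1-\e$, and $P_t\gets\rd{X_t}{\Lambda_t}$ otherwise\;
  observe the feedback, then toss a coin that shows heads with probability $1/(n+1)$\;
 }
 $W\gets W+f$, where $f:=\hat h\,\I\{Z\le\e^{-1/2}\}$ and $\hat h,Z$ are given by \eqref{e:hhat}\;
}
\caption{Scouting Ahead (SA)}\label{a:sa}
\end{algorithm}

It remains to define the estimates used by Algorithm~\ref{a:sa}. Let $\chi_t:=\I\{\xi_t>1-\e\}$ indicate a scouting round. Call round $t$ \emph{plain} if $\alpha_D<\xi_t\le1-\e$. This has probability $\theta$ and implies $P_t=X_t$. The following quantities can be computed from the feedback:
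\begin{align*}
\hat J_t(x_i)&:=\chi_t\I\{x_i\le U_t\le B_t\},&
\hat F_t(x_i)&:=1-\frac{\I\{t\text{ plain},\ S_t>P_t,\ c_{i-1}<U_t\le c_i+\e\}}{\theta(q_i+\e)},\\
\hat I_t(x_i)&:=\chi_t\I\{S_t\le U_t<x_i\},&
\hat G_t(x_i)&:=1-\frac{\I\{t\text{ plain},\ B_t<P_t,\ c_{i-1}-\e<U_t\le c_i\}}{\theta(q_i+\e)}.
\end{align*}
With sums over pairs of rounds $t<s$ in $\cB$, set
\begin{equation}\label{e:hhat}
\hat h:=\frac1n\sum_{t<s}\bigl(\hat J_t\hat F_s+\hat G_t\hat I_s\bigr),\qquad Z:=\frac1n\sum_{t<s}(\chi_t+\chi_s).
\end{equation}
In both products, the buyer comes from the earlier round.

\begin{theorem}\label{t:upper}
In the realistic-feedback (ab) setting, with $L=1+\ln M$, Scouting Ahead satisfies
\begin{equation}\label{e:general}
R_T\le C\Bigl(\e T+\frac L{n\e^3}+nV_S\Bigr).
\end{equation}
In particular, take $\e=\max\{(L/T)^{1/3},(LV/T^2)^{1/5},V/T\}$ and $n=\min\{1/\e,\e T/V\}$, with $n=1/\e$ if $V=0$. Then
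\[
R_T\le C\bigl(L^{1/3}T^{2/3}+L^{1/5}T^{3/5}V^{1/5}+V\bigr).
\]
If this choice gives $\e>1/64$, the last bound holds for every strategy.
\end{theorem}

We first bound the bias and the second moments of the estimates within one block. We then insert these bounds into the analysis of follow-the-regularized-leader.

\paragraph{Conventions.}
To complete the last block, add fictitious rounds $t>T$ with $F_t=F_T$ and $B_t=0$. In these rounds $g_t=0$. Until the proof of the theorem, fix a block $\cB$ and condition on the history before it, so that $q$ is fixed.

The length $m=|\cB|$ is geometric with mean $n+1$. Since $1\le n\le1/\e$,
\begin{equation}\label{e:geo}
\E\bigl[m^k(1+\e m)^2\bigr]\le Cn^k\qquad(0\le k\le4).
\end{equation}
Let $\rho_t$ be the number of rounds after $t$ in the block of $t$. Given everything that precedes the coin toss of round $t$, it is geometric on $\{0,1,\dots\}$, with
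\[
\E\rho_t=n,\qquad\E\rho_t^2=2n^2+n\le3n^2,\qquad\E\rho_t^3=6n^3+6n^2+n\le13n^3.
\]
The triples $(S_s,\xi_s,U_s)$ are independent of each other and of all the coins. Each is also independent of $B_s$ and the history before $s$, even given the coins. We may therefore condition on $m$ or $\rho_t$ without changing their laws.

Finally, put $v_{t,k}:=\sum_{s=t}^{t+k-1}\|F_{s+1}-F_s\|_\infty$ and $d_t:=\E[(1+\rho/n)^3v_{t,\rho}]$, where $\rho$ has the law of $\rho_t$. The $d_t$ are deterministic. As $\sum_tv_{t,k}\le kV_S$,
\begin{equation}\label{e:drift}
\sum_{t\ge1}d_t\le CnV_S.
\end{equation}

Let $a_t(x):=\hat F_t(x)-\I\{S_t\le x\}$ and $a'_t(x):=\hat G_t(x)-\I\{x\le B_t\}$. Write $\E_t$ for the expectation given the history before $t$ and $(S_t,B_t)$.

\begin{lemma}[Local estimates]\label{l:local}
For $a\in\{a_t,a'_t\}$ and every $i$,
\[
0\le\E_ta(x_i)\le\frac\e{q_i+\e},\qquad \E_t[a(x_i)^2]\le\frac4{q_i+\e},\qquad\ip q{\E_ta}\le2\e,\qquad\ip q{|a|}\le7.
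\]
\end{lemma}
\begin{proof}
By symmetry it suffices to treat $a_t$. Write $\hat F_t(x_i)=1-Y_i$. In a plain round, $U_t>c_{i-1}$ implies $P_t\ge x_i$. Hence $Y_i=0$ and $a_t(x_i)=0$ whenever $S_t\le x_i$.

Now let $x_i<S_t$, so that $a_t(x_i)=1-Y_i$. Put $u:=\sum_{j:x_j<S_t}q_j$, and note that $u\ge c_i$. In a plain round, $S_t>P_t$ is equivalent to $U_t\le u$. Thus
\[
\E_ta_t(x_i)=1-\frac{\min\{u,c_i+\e\}-c_{i-1}}{q_i+\e}=\frac{(c_i+\e-u)^+}{q_i+\e}.
\]
This proves the first claim. The second follows from $\E_tY_i\le1$, $0\le Y_i\le2/(q_i+\e)$, and $q_i+\e\le2$.

The indices with nonzero mean satisfy $u-\e<c_i\le u$. The first of them contributes at most $\e$ to $\ip q{\E_ta_t}$, and the others have total $q$-mass at most $\e$. This proves the third claim.

The indices with $c_{i-1}<U_t\le c_i+\e$ are consecutive. Apart from the first and the last, they have total mass at most $\e$. Hence $\sum_iq_iY_i\le3/\theta\le6$, which proves the fourth claim.
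\end{proof}

\begin{lemma}[Sums over pairs]\label{l:pairs}
Let $m$ be fixed, and let $(Y_t)_{t\le m}$ and $(Y'_t)_{t\le m}$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $|\E[Y_t\mid\mathcal F_{t-1}]|\le\mu$ and $\E[Y_t^2\mid\mathcal F_{t-1}]\le\nu$, and that $Y'$ satisfies the same bounds with $\mu',\nu'$. Then
\[
\E\Bigl(\sum_{t<s}Y_tY'_s\Bigr)^2\le4m^2(\nu+m\mu^2)(\nu'+m\mu'^2).
\]
\end{lemma}
\begin{proof}
Let $(H_s)$ be predictable. Splitting $Y'_s$ into its conditional mean and a martingale difference gives
$\E(\sum_sH_sY'_s)^2\le2m(\nu'+m\mu'^2)\max_s\E H_s^2$.
Take $H_s=\sum_{t<s}Y_t$. The same splitting gives $\E H_s^2\le2m(\nu+m\mu^2)$.
\end{proof}

Split $\hat h=h+e$, where
\[
h(x):=\frac1n\sum_{t<s}\bigl(\hat J_t(x)\I\{S_s\le x\}+\I\{x\le B_t\}\hat I_s(x)\bigr),\qquad
e:=\frac1n\sum_{t<s}\bigl(\hat J_ta_s+a'_t\hat I_s\bigr).
\]
By the definitions and Lemma~\ref{l:local},
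\begin{equation}\label{e:path}
0\le h\le Z,\qquad \hat h\le Z,\qquad e\le Z,\qquad\ip q{|e|}\le7Z.
\end{equation}

\begin{lemma}[Block estimates]\label{l:block}
For every grid price $x=x_i$:
\begin{enumerate}
\item[(a)] $\E Z^2+\E Z^3\le Cn\e$;
\item[(b)] $\E e(x)\ge0$, $\ \E\ip qe\le Cn\e^2$, and $\E[e(x)^2]\le C\e/(q_i+\e)$;
\item[(c)] $\bigl|\E h(x)-\e\,\E\sum_{t\in\cB}g_t(x)\bigr|\le\e\,\E\sum_{t\in\cB}d_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $Z\le mN/n$, where $N$ is the number of scouting rounds in $\cB$. Given $m$, it is binomial with parameters $m$ and $\e$. Its second and third moments are at most $3\e m(1+\e m)^2$. Apply \eqref{e:geo}.

(b) Condition on $m$. For $t<s$,
\[
\E[\hat J_t(x)a_s(x)]=\E[\hat J_t(x)\,\E_sa_s(x)],\qquad \E[a'_t(x)\hat I_s(x)]=\e I_s(x)\,\E a'_t(x).
\]
By Lemma~\ref{l:local} and $0\le\hat J_t\le\chi_t$, both quantities are nonnegative and have $q$-average at most $2\e^2$. Summing over pairs and using \eqref{e:geo} gives the first two claims.

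For the third, apply Lemma~\ref{l:pairs} to each of the two sums in $e(x)$. The factors $\hat I,\hat J$ allow $\mu=\nu=\e$. By Lemma~\ref{l:local}, the factors $a,a'$ allow $\nu+m\mu^2\le(4+\e m)/(q_i+\e)$. Hence
\[
\E[e(x)^2\mid m]\le\frac{Cm^2\e(1+\e m)^2}{n^2(q_i+\e)},
\]
and \eqref{e:geo} gives the claim.

(c) Group the terms of $h(x)$ by the earlier round $t$. Condition on the history before $t$, which determines whether $t\in\cB$, and on $B_t$ and $\rho_t$. The group then has mean
\[
\frac\e n\sum_{s=t+1}^{t+\rho_t}\bigl(F_s(x)(B_t-x)^++I_s(x)\I\{x\le B_t\}\bigr).
\]
By Lemma~\ref{l:reg}, this is within $\e(\rho_t/n)v_{t,\rho_t}$ of $\e(\rho_t/n)g_t(x)$. Average over $\rho_t$ and sum over $t$.
\end{proof}

The buyers can make $h$ jump between arbitrarily close prices. The next lemma bounds the second moment of such a jump by the advantage of the lower price.

\begin{lemma}[Increments]\label{l:incr}
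Let $p\le p'$ be grid prices with $\delta:=p'-p\le1/M$. Then
\[
\E\bigl[(h(p')-h(p))^2\bigr]\le\e\,\E\sum_{t\in\cB}\Bigl(64\bigl(g_t(p)-g_t(p')\bigr)+CM\delta+4d_t\Bigr).
\]
\end{lemma}
\begin{proof}
Put $\beta_t:=\I\{p\le B_t<p'\}$ and $A_t:=\sum_{s\in\cB,\,s>t}\hat I_s(p)$. Changing one factor at a time gives $|h(p')-h(p)|\le Q+Q'$, where
\begin{align*}
Q&:=\frac1n\sum_{t\in\cB}\beta_tA_t,\\
Q'&:=\frac1n\sum_{t<s}\bigl(\chi_t\I\{p\le U_t<p'\}+\chi_t\I\{p<S_s\le p'\}+\chi_s\I\{p\le U_s<p'\}\bigr).
\end{align*}
Given $m$, Lemma~\ref{l:pairs} and $M\delta\le1$ bound the second moment of each of the three sums in $nQ'$ by $4m^2(1+m)(1+\e m)\e M\delta$. So $\E Q'^2\le Cn\e M\delta$.

The sequence $A_t$ is nonincreasing and vanishes in the last round of $\cB$. Therefore
\[
Q^2\le\frac2{n^2}\sum_{t\in\cB}\beta_tA_t\sum_{s\in\cB,\,s\ge t}A_s\le\frac2{n^2}\sum_{t\in\cB}\beta_t\rho_tA_t^2.
\]
Condition on the history before $t$, on $B_t$, and on $\rho_t$. Then $A_t$ is a sum of independent Bernoulli variables. Its mean $\mu$ is at most $\e\rho_t(I_t(p)+v_{t,\rho_t})$, and also at most $\e\rho_t\le\rho_t/n$. Its second moment is at most $\mu(1+\mu)$. Since $\E[(\rho_t/n)^2(1+\rho_t/n)]\le16$, we obtain
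\[
\E Q^2\le2\e\,\E\sum_{t\in\cB}\bigl(16\beta_tI_t(p)+d_t\bigr).
\]
Lemma~\ref{l:reg} gives $\beta_tI_t(p)\le g_t(p)-g_t(p')+M\delta$. The claim follows from $(Q+Q')^2\le2Q^2+2Q'^2$ and $n\le\E|\cB|$.
\end{proof}

For a function $u$ on the grid, let $\Delta_0u(x):=u(\rd x0)$ and $\Delta_\ell u(x):=u(\rd x\ell)-u(\rd x{\ell-1})$ for $\ell\ge1$. Then $u=\sum_{\ell=0}^D\Delta_\ell u$, and $\Delta_\ell u(x)$ depends only on $\rd x\ell$.

Since $\varphi'(0+)=-\infty$, all entries of $q$ are positive. Let $\mathcal D_\Psi$ be the Bregman divergence of $\Psi$, and define
\[
\Stab(f):=\max_{q'}\bigl\{\ip{q'-q}f-\mathcal D_\Psi(q',q)\bigr\},
\]
where $q'$ ranges over distributions on the grid.

\begin{lemma}[Regularizer]\label{l:stab}
On distributions, $-CL/(n\e^2)\le\Psi\le0$. Moreover, the update $f$ satisfies
\[
\Stab(f)\le\frac\eta\e\sum_iq_i(q_i+\e)e(x_i)^2+\sum_{\ell=0}^D\frac{\alpha_\ell}{64}\ip q{(\Delta_\ell h)^2}.
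\]
\end{lemma}
\begin{proof}
Integrating $\varphi'$ gives $0\le-\varphi(z)\le z(3+\ln(1+\e/z))$. By Jensen's inequality, $-\sum_i\varphi(q'_i)\le3+\ln(1+K\e)\le CL$ for every distribution $q'$. The entropy terms are nonpositive, and their total absolute value is at most $\sum_\ell64\ln(M4^\ell)/(2^\ell\e)\le CL/\e$. Since $n\e\le1$, the first claim follows.

If $Z>\e^{-1/2}$, then $f=0$ and $\Stab(f)=0$. Otherwise $f=e+\sum_\ell\Delta_\ell h$. We match $e$ with the first term of $\Psi$, match $\Delta_\ell h$ with the $\ell$-th entropy, and maximize each part separately.

For the first part, fix $z\in(0,1]$ and $y\le\sqrt\e/3$. We have $\varphi'(2z)-\varphi'(z)\ge z\varphi''(2z)\ge\sqrt\e/3$. So the concave function $z'\mapsto y(z'-z)-\mathcal D_\varphi(z',z)$ is nonincreasing beyond $2z$. On $(0,2z]$ we have $\varphi''\ge\varphi''(2z)$. The function is therefore at most
\[
\frac{y^2}{2\varphi''(2z)}=y^2z\max\{1,\sqrt{2z/\e}\}\le\frac{y^2z(z+\e)}\e.
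\]
Apply this with $z=q_i$ and $y=\eta e(x_i)$, which is allowed because $y\le\eta Z\le\sqrt\e/3$. Divide by $\eta$ and sum over $i$.

For level $\ell$, put $\lambda=\alpha_\ell/64$ and $u=\Delta_\ell h$. Then $|\lambda u|\le\lambda Z\le1$. By the variational formula for relative entropy and $\exp(z)\le1+z+z^2$ for $z\le1$,
\[
\ip{q'-q}u-\frac1\lambda\KL\bigl(q'^{(\ell)}\,\|\,q^{(\ell)}\bigr)\le\frac1\lambda\ln\ip q{\exp(\lambda u)}-\ip qu\le\lambda\ip q{u^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Fix a grid price $x$, and consider first a single block. By Lemma~\ref{l:block}(a),
$\E[Z\,\I\{Z>\e^{-1/2}\}]\le\e\,\E Z^3\le Cn\e^2$.
Combining this with \eqref{e:path}, Lemma~\ref{l:block}(b,c), and $n\le\E|\cB|$ gives
\begin{align}
\E f(x)&\ge\e\,\E\sum_{t\in\cB}\bigl(g_t(x)-C\e-d_t\bigr),\label{e:1}\\
\E\ip qf&\le\e\,\E\sum_{t\in\cB}\bigl(\ip q{g_t}+C\e+d_t\bigr).\label{e:2}
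\end{align}
Next take expectations in Lemma~\ref{l:stab}. The term with $e$ and the term $\ell=0$ each contribute at most $Cn\e^2$, by Lemma~\ref{l:block}(a,b). For $\ell\ge1$, apply Lemma~\ref{l:incr} with $p=\rd{x_i}{\ell-1}$ and $p'=\rd{x_i}\ell$, for which $M\delta\le3\cdot4^{-\ell}$. Since $\sum_{\ell=1}^D\alpha_\ell4^{-\ell}\le\e$ and $\sum_{\ell=1}^D\alpha_\ell\le1$,
\begin{equation}\label{e:3}
\E\Stab(f)\le\e\,\E\sum_{t\in\cB}\Bigl(-\sum_{\ell=1}^D\alpha_\ell\ip q{\Delta_\ell g_t}+C\e+d_t\Bigr).
\end{equation}
The first term on the right is exactly the expected gain from rounding. Indeed, $\P[\Lambda_t<\ell]=\alpha_\ell$, and $\Lambda_t$ is independent of $X_t\sim q$. Scouting replaces the rounded price with probability $\e$. Hence
\begin{equation}\label{e:4}
\E_tg_t(P_t)\ge\ip q{g_t}-\sum_{\ell=1}^D\alpha_\ell\ip q{\Delta_\ell g_t}-\e.
\end{equation}
Together, \eqref{e:1}--\eqref{e:4} give
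\begin{equation}\label{e:5}
\E\bigl[f(x)-\ip qf-\Stab(f)\bigr]\ge\e\,\E\sum_{t\in\cB}\bigl(g_t(x)-g_t(P_t)-C\e-3d_t\bigr).
\end{equation}

Let $\Phi(W):=\max_{q'}\{\ip{q'}W-\Psi(q')\}$. First-order optimality of $q$ gives $\Phi(W+f)-\Phi(W)=\ip qf+\Stab(f)$. By Lemma~\ref{l:stab}, $\Phi(0)\le CL/(n\e^2)$ and $\Phi(W)\ge W(x)$. Telescoping over the blocks that start by time $T$, we get on every sample path
\[
\sum_\cB\bigl(f(x)-\ip qf-\Stab(f)\bigr)\le\frac{CL}{n\e^2}.
\]
There are at most $T$ such blocks. Whether a block is among them is determined by the history before it, and their expected total length is $T+n$. So we may sum \eqref{e:5} over them. Dividing by $\e$ and using \eqref{e:drift},
\[
\E\sum_{t=1}^T\bigl(g_t(x)-g_t(P_t)\bigr)\le C\Bigl(\frac L{n\e^3}+\e(T+n)+nV_S\Bigr).
\]
The term $\e n\le1$ is absorbed by the first term. By Lemma~\ref{l:reg}, rounding any $p\in[0,1]$ down to the grid loses at most $M/K\le\e$ per round. This proves \eqref{e:general}.

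The stated tuning has $1\le n\le1/\e$ and $nV\le\e T$. It also has
$L/(n\e^3)=\max\{L/\e^2,LV/(\e^4T)\}\le\e T$.
Thus $R_T\le C\e T$, as claimed. If $\e>1/64$, this follows from $R_T\le T$.
\end{proof}

By \eqref{e:general}, the tuning for $V=0$ gives regret $O(L^{1/3}T^{2/3})$ whenever $V_S\le T^{1/3}$. In that range the drift need not be known.

\subsection{\texorpdfstring{$T^{2/3}+T^{3/5}V^{1/5}+V$}{Matching} Lower Bound (ab)}

All three terms of Theorem~\ref{t:upper} are necessary.

\begin{theorem}\label{t:lower}
In the realistic-feedback (ab) setting, for all $T\ge1$, $M\ge24$, and $0\le V\le T$,
\[
R_T^\star\ge c\bigl(T^{2/3}+T^{3/5}V^{1/5}+V\bigr).
\]
This holds even if the buyers' laws have densities bounded by $M$ and depend only on past prices.
\end{theorem}

The first term is known. By \cite[Theorem~4.2]{C21}, i.i.d.\ pairs of independent valuations with densities at most $24$ force regret $cT^{2/3}$. The other two terms come from the next lemma, which is proved in Appendix~\ref{s:app}.

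\begin{lemma}[Hidden signs]\label{l:signs}
There are universal constants $c_0,c_1\in(0,1)$ with the following property. Let $T,K,n$ be positive integers with
\[
n\le c_0K\qquad\text{and}\qquad(n-1)T\le c_0K^4.
\]
Then every strategy has regret at least $c_1T/K$ in some (ab) environment with $V_S\le T/(nK)$. In this environment both sides have densities at most $7$, and the buyers' laws depend only on past prices. If $n=1$, the buyers' laws are fixed in advance.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
If $V<T^{1/3}$, the first term dominates. So assume $V\ge T^{1/3}$.

For the middle term, put $k:=(T^2/V)^{1/5}\ge1$ and $a:=2/c_0$. Choose $K:=\lceil ak\rceil$ and $n:=\lceil T/(VK)\rceil$. Then $T/(nK)\le V$ and $(n-1)T\le k^5/K\le c_0K^4$. The assumption $V\ge T^{1/3}$ is equivalent to $T/V\le k^2$. Hence $n\le1+K/a^2\le2K/a=c_0K$. Lemma~\ref{l:signs} gives regret at least $c_1T/(2ak)=cT^{3/5}V^{1/5}$.

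For the last term, apply Lemma~\ref{l:signs} to the first $\lfloor V\rfloor$ rounds, with $n=1$ and $K=\lceil1/c_0\rceil$. In the remaining rounds, let the seller be uniform on $[1/2,1]$ and the buyer uniform on $[0,1/2]$, so that no price gains anything. The regret is at least $cV$. Each side changes its law at most $\lfloor V\rfloor$ times, so each drifts by at most $V$.
\end{proof}

\section{Realistic-Feedback Setting with Two-Sided Drift (td)}

When both sides drift slowly, we can use a different time window at each price resolution. Coarse features of $F_t$ are estimated from a few nearby rounds. Fine features need longer windows, but they are small, so their bias is small too. This allocation of samples is in the spirit of multilevel Monte Carlo \cite{Giles}. In this section $g_t:=F_tJ_t+G_tI_t$ is the expected gain \eqref{e:dec}, and the parameters of the algorithm are defined afresh.

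\subsection{Multiscale Scouting (MS)}

Fix an integer $H\ge1$, and put $n:=2^H$, $K:=Mn/2$, and $\eta:=1/(5HMn)$. The grid is $\{0,1/K,\dots,1-1/K\}$. For $0\le j<H$, split it into $M2^j$ equal cells of consecutive prices. Let $\cC_j(x)$ be the cell that contains $x$, so that $\cC_{H-1}(x)=\{x\}$. For a distribution $q$ with full support, put
\[
k_j(x,y):=\frac{\I\{y\in\cC_j(x)\}}{q(\cC_j(x))},\qquad k_{-1}:=0.
\]
Number the rounds of a block $0,\dots,n-1$. For $t\ne\tau$, let $j(t,\tau)\in\{0,\dots,H-1\}$ be the position of the most significant binary digit in which $t$ and $\tau$ differ. For each $\tau$, exactly $2^j$ rounds $t$ have $j(t,\tau)=j$.

\begin{algorithm}
\textbf{input:} $M$, $H$\;
$W\gets0\in\mathbb R^K$\;
\For{each block of $n$ rounds}{
 let $\pi(x)\propto\exp(\eta W(x))$ and $q(x)\gets(1-1/n)\pi(x)+1/(nK)$\;
 choose a round $\tau$ of the block uniformly at random\;
 post a uniform price $U\in[0,1]$ in round $\tau$, and independent prices $P_t\sim q$ in the other rounds\;
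 $\hat J(x)\gets\I\{x\le U\le B_\tau\}$ and $\hat I(x)\gets\I\{S_\tau\le U<x\}$\;
 \For{$t\ne\tau$, with $j=j(t,\tau)$}{
  $Y_t(x)\gets2^{-j}(k_j-k_{j-1})(x,P_t)\bigl(\I\{S_t\le P_t\}\hat J(x)+\I\{P_t\le B_t\}\hat I(x)\bigr)$\;
 }
 $W\gets W+\hat g$, where $\hat g:=\sum_{t\ne\tau}Y_t$\;
}
\caption{Multiscale Scouting (MS)}
\end{algorithm}

\begin{theorem}\label{t:upper2}
In the realistic-feedback (td) setting, let $T\ge3$, and let $n$ be the largest power of two not exceeding $n_0:=(T/(M\ln^2T))^{1/3}$. Then Multiscale Scouting satisfies
\[
R_T\le C\bigl(M^{1/3}(T\ln T)^{2/3}+(V_S+V_B)\ln T\bigr).
\]
If $n_0<2$, this bound holds for every strategy.
\end{theorem}

\begin{lemma}\label{l:ms}
Condition on the history before a complete block. Let $v$ be the part of $V_S+V_B$ that accrues within the block. Then
\[
\Bigl\|\,n\,\E\hat g-\sum_tg_t\Bigr\|_\infty\le2Hv,\qquad
\frac1\eta\,\E\ln\ip\pi{\exp(\eta\hat g)}\le\ip\pi{\E\hat g}+\frac6n.
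\]
\end{lemma}
\begin{proof}
Define the linear maps $\delta_ju(x):=\sum_yq(y)(k_j-k_{j-1})(x,y)u(y)$. They sum to the identity on the grid. If $u$ is $M$-Lipschitz and $|u|\le1$, then
\begin{equation}\label{e:detail}
|\delta_ju|\le2^{1-j}.
\end{equation}
Indeed, $\delta_0u(x)$ is an average of $u$, and for $j\ge1$, $\delta_ju(x)$ is a difference of two averages of $u$ within $\cC_{j-1}(x)$. The bound applies to $F_t$ and $G_t$. By monotonicity, it also applies to $F_\tau-F_t$ and $G_\tau-G_t$.

Given $(\tau,U,S_\tau,B_\tau)$, the $Y_t$ are independent, and $\hat g$ has mean
\[
\mu=\sum_j2^{-j}\sum_{t:\,j(t,\tau)=j}\bigl(\hat J\,\delta_jF_t+\hat I\,\delta_jG_t\bigr).
\]
Given $\tau$ alone, $\hat J$ and $\hat I$ have means $J_\tau$ and $I_\tau$. If we also replace $F_t,G_t$ by $F_\tau,G_\tau$, the expression becomes $g_\tau$. Sum the difference over $\tau$ and combine the terms $(t,\tau)$ and $(\tau,t)$:
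\[
\sum_\tau g_\tau-n\,\E\hat g=\sum_j2^{-j}\sum_{t<\tau:\,j(t,\tau)=j}\bigl((J_\tau-J_t)\,\delta_j(F_\tau-F_t)+(I_\tau-I_t)\,\delta_j(G_\tau-G_t)\bigr).
\]
Every pair at level $j$ lies in a dyadic interval of $2^{j+1}$ rounds, and each such interval contains $4^j$ of these pairs. By \eqref{e:detail}, the summand is at most $2^{1-j}$ times the drift within that interval in absolute value. Each level thus contributes at most $2v$. This proves the first claim.

For the second, condition again on $(\tau,U,S_\tau,B_\tau)$. Since $\hat I+\hat J\le1$, \eqref{e:detail} gives $|\mu|\le4$. Since $q(\cC_j(x))\ge1/(nM2^j)$, we have $|Y_t|\le Mn$. The cells are nested, so $\sum_yq(y)(k_j-k_{j-1})(x,y)^2\le1/q(\cC_j(x))$. Therefore
\[
\nu(x):=\sum_{t\ne\tau}\E[Y_t(x)^2]\le\sum_j\frac{2^{-j}}{q(\cC_j(x))}\le HMn,\qquad\ip\pi\nu\le2\ip q\nu\le2HM.
\]
By independence and $|\eta Y_t|\le1$, we get $\E\exp(\eta\hat g)\le\exp(z)$, where $z:=\eta\mu+\eta^2\nu$ satisfies $|z|\le5\eta\le1$. Jensen's inequality gives
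\[
\E\ln\ip\pi{\exp(\eta\hat g)}\le\ip\pi{z+z^2}\le\eta\ip\pi\mu+27HM\eta^2.
\]
Divide by $\eta$ and remove the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper2}]
Fix a grid price $x$. Telescoping the exponential weights over the complete blocks gives
\[
\sum\hat g(x)\le\frac{\ln K}\eta+\sum\frac1\eta\ln\ip\pi{\exp(\eta\hat g)}.
\]
Multiply by $n$, take expectations, and apply Lemma~\ref{l:ms}. The expected sum of $g_t(x)-\ip\pi{g_t}$ over these rounds is at most $n\ln K/\eta+6T/n+4H(V_S+V_B)$.

Scouting and the use of $q$ in place of $\pi$ cost at most $2$ per block. The incomplete block costs at most $n$. By Lemma~\ref{l:reg}, restricting the benchmark to the grid costs at most $MT/K=2T/n$. Altogether,
\[
R_T\le5HMn^2\ln K+10T/n+n+4H(V_S+V_B).
\]
Since $n_0/2<n\le n_0$, $K\le T$, and $H\le C\ln T$, the theorem follows.
\end{proof}

\subsection{\texorpdfstring{$T^{2/3}+V$}{Nearly Matching} Lower Bound (td)}

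\begin{theorem}\label{t:lower2}
In the realistic-feedback (td) setting, for all $T\ge1$, $M\ge24$, and $0\le V\le T$, we have $R_T^\star\ge c(T^{2/3}+V)$.
\end{theorem}
\begin{proof}
The environments that give the first and last terms of Theorem~\ref{t:lower} belong to the (td) setting.
\end{proof}

\section{Conclusions}

With one posted price and realistic feedback, the $T^{2/3}$ rate needs only one regular side of the market. When that side drifts by $V$ and the other is an adaptive adversary, the minimax regret is $\Theta(T^{2/3}+T^{3/5}V^{1/5}+V)$ for every fixed density bound $M\ge24$.

Three questions remain. Our lower bound for the middle term uses adaptive buyers, and we do not know the rate for oblivious buyers when $T^{1/3}\ll V\ll T^{3/4}$. Scouting Ahead needs a bound on $V$ when $V\gg T^{1/3}$, and we do not know whether this can be avoided. Finally, our lower bounds treat $M$ as a constant, so they do not determine the joint dependence on $M$ and $V$.

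\appendix
\section{Proof of the Hidden Signs Lemma}\label{s:app}

We prove Lemma~\ref{l:signs}. Fix a strategy. The constants $C$ below do not depend on $c_0$, which is chosen at the end.

\paragraph{Step 1: a flat market.}
Let $\kappa:=\exp(-2)$, and define
\[
F(p):=\begin{cases}3\kappa p,&0\le p\le1/3,\\ \exp(6p-4),&1/3\le p\le2/3,\\1,&2/3\le p\le1,\end{cases}
\qquad G(p):=F(1-p).
\]
On $[1/3,2/3]$ we have $I=F/6$, $J=G/6$, and $FG=\kappa$. On $[0,1/3]$ we have $G=1$, $I(p)=3\kappa p^2/2$, and $J(p)=1/2-p$. By \eqref{e:dec} and symmetry, the expected gain is
\[
g(p)=\begin{cases}\kappa/3,&p\in[1/3,2/3],\\ \frac32\kappa\,p(1-p),&\text{otherwise}.\end{cases}
\]
Thus $g\le\kappa/3$ everywhere, and $g\le\kappa/3-\kappa/8$ on $A_0:=(5/6,1)$.

Environment $0$ is the i.i.d.\ market given by $F$ and $G$. Write $\P_0$ and $\E_0$ for its law and expectation. Put $w:=1/(6K)$, and let $N_0$ be the number of prices posted in $A_0$. If $\E_0N_0>wT$, the regret in environment $0$ is at least $\kappa wT/8$, and we are done. So assume
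\begin{equation}\label{e:few}
\E_0N_0\le wT.
\end{equation}

\paragraph{Step 2: the perturbed markets.}
For $1\le i\le K$, let $A_i:=(1/3+(i-1)w,\,1/3+iw)$. These intervals are disjoint and lie in $[1/3,1/2]$. For $0\le i\le K$, let $\psi_i(p)$ be the distance from $p$ to the complement of $A_i$. Then $\int\psi_0=1/144$. For $i\ge1$, $\max\psi_i=w/2$ and $\int\psi_i=w^2/4$.

Environment $i\ge1$ is defined as follows. Split time into blocks of $n$ rounds, the last possibly shorter. Give each block an independent uniform sign $\sigma\in\{-1,1\}$. Call a round \emph{active} if no earlier price in its block lies in $A_0\cup A_i$.
\begin{itemize}
\item In every round of the block, the seller's distribution function is $F+\sigma\kappa\psi_i$.
\item The buyer's tail function is $G+\sigma\kappa\psi_0$ in active rounds, and $G$ in the other rounds.
\end{itemize}
The unperturbed densities are at most $6$, and they are at least $3\kappa$ where the perturbations act. So these are valid laws with densities at most $7$.

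Every fixed choice of signs gives an (ab) environment. There are at most $T/n$ block boundaries, and each changes the seller's distribution function by at most $\kappa w$. Hence $V_S\le T/(nK)$. If $n=1$, all rounds are active, so the buyers' laws are fixed in advance.

Let $\P_i$ and $\E_i$ refer to environment $i$ with random signs. Let $\mathcal R_i$ be the expected regret under $\P_i$ against the midpoint of $A_i$. It suffices to bound the average of the $\mathcal R_i$ from below.

\paragraph{Step 3: the regret in environment $i$.}
At a price outside $A_0\cup A_i$, the law of the feedback does not depend on $\sigma$. Two facts follow. The event that round $t$ is active is independent of the sign of its block. Moreover, in an active round this sign is uniform given the learner's observations and random draws.

By \eqref{e:dec}, the gain in an active round, averaged over $\sigma$, is
\[
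g(p)+\kappa^2\Bigl(\frac{\psi_i(p)}{144}+\frac{w^2\psi_0(p)}4\Bigr).
\]
In an inactive round with sign $\sigma$, the expected gain is
\[
g(p)+\sigma\kappa\Bigl(\psi_i(p)J(p)+G(p)\int_0^p\psi_i\Bigr).
\]
Put $\gamma:=\kappa^2w/288$. The midpoint of $A_i$ earns $\kappa/3+\gamma\,\P_i[t\text{ active}]$ in expectation in round $t$. In either kind of round, the learner's conditional expected gain is at most
\[
\frac\kappa3-\frac\kappa8\,\I\{P_t\in A_0\}+w\,\I\{P_t\in A_i\}+w^2.
\]

Let $H_i$ count the rounds $t$ such that some price posted in the block of $t$, at or before $t$, lies in $A_i$. At most $H_i$ prices lie in $A_i$, and at most $H_i+nN_0$ rounds are inactive. Since $n\le K$, we have $n\gamma\le\kappa/8$. Therefore
\begin{equation}\label{e:Ri}
\mathcal R_i\ge(\gamma-w^2)T-(\gamma+w)\E_iH_i+\Bigl(\frac\kappa8-n\gamma\Bigr)\E_iN_0\ge(\gamma-w^2)T-2w\,\E_iH_i.
\end{equation}

\paragraph{Step 4: the information available to the learner.}
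Let $\KL_i$ be the relative entropy $\KL(\P_0\,\|\,\P_i)$, with both laws restricted to the learner's random draws and feedback. We bound it by the chain rule. Condition on the observations before round $t$ and on the learner's draws, which determine $P_t=p$.

If $p\notin A_i$, the feedback has the same conditional law under $\P_0$ and $\P_i$. This is immediate unless $p\in A_0$ and the round is active. In that case the seller accepts surely, and the buyer accepts with probability $G(p)$ because $\sigma$ is conditionally uniform.

If $p\in A_i$, the buyer's bit has the same law in both environments and is independent of the seller's bit. The seller accepts with probability $F(p)$ under $\P_0$, and with probability $F(p)+\mu_{i,t}\kappa\psi_i(p)$ under $\P_i$. Here $\mu_{i,t}\in[-1,1]$ is the conditional mean of the current sign under $\P_i$. Both probabilities lie in $[\kappa/2,1/2]$. So the round contributes at most $Cw^2\mu_{i,t}^2$.

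Suppose that no earlier price of the block lies in $A_0$. Then the only evidence on $\sigma$ consists of at most $n-1$ seller bits at prices in $A_i$. Each changes the log-odds of $\sigma$ by at most $Cw$. Hence $|\mu_{i,t}|\le C(n-1)w$. There are at most $(n-1)N_0$ other rounds, and in those we use $|\mu_{i,t}|\le1$.

Each price lies in at most one $A_i$. Summing over $i$ and using \eqref{e:few} and $nw\le1$,
\[
\frac1K\sum_{i=1}^K\KL_i\le\frac{Cw^2}K\bigl((n-1)^2w^2T+(n-1)\E_0N_0\bigr)\le\frac{C(n-1)T}{K^4}\le Cc_0.
\]

\paragraph{Step 5: conclusion.}
Each round is counted by at most $n$ of the variables $H_i$, so $\sum_iH_i\le nT$. Also $0\le H_i\le T$, and $H_i$ is a function of the posted prices. The inequalities of Pinsker and Jensen give
\[
\frac1K\sum_{i=1}^K\E_iH_i\le\frac{nT}K+T\sqrt{Cc_0}\le T\bigl(c_0+\sqrt{Cc_0}\bigr).
\]
Since $1\le n\le c_0K$, we have $w\le c_0$. Averaging \eqref{e:Ri} over $i$ yields
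\[
\frac1K\sum_{i=1}^K\mathcal R_i\ge wT\Bigl(\frac{\kappa^2}{288}-3c_0-2\sqrt{Cc_0}\Bigr).
\]
For a small enough universal $c_0$, the right-hand side is at least $c_1T/K$ with a universal $c_1>0$. So some index $i$ and some fixed sequence of signs give at least this regret. \qed

\end{document}
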